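\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ab}{ab}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\cQ{\mathcal{Q}}
\def\fb{\sigma^{\mathrm{fb}}}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\begin{document}

\title{Attainable mean-square decay rates of LPV systems with Poissonian parameter jumps, with and without state-feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
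\maketitle

\begin{abstract}
How can the mean-square decay rate of an LPV system with Poissonian parameter jumps depend on the jump rates? We answer this question for finite families of positive polynomial jump kernels, the state dimension being unrestricted. On a common parameter set, the rates obey convexity inequalities of H\"older type. We prove that every vector satisfying them strictly is the vector of exact decay rates of a system that is affine in the parameters. When a gain-scheduled state-feedback is optimized separately for each kernel, only the inequalities involving two kernels survive, and each of their strict solutions is attained by a polynomial system. For a constant kernel $\lambda_0$ on $[0,\bar\rho]$, we also settle the boundary cases in open loop: a finite table $\alpha(\lambda_0,\bar\rho)$ lists the exact decay rates of a polynomial system if and only if $\lambda_0\bar\rho-2\alpha$ is strictly increasing in both variables and strictly convex in $\log\lambda_0$.
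\end{abstract}

\section{Introduction}

Linear parameter-varying (LPV) systems with piecewise constant parameters \cite{Briat:15} model plants whose operating point changes abruptly. In \cite{Briat:18}, Briat let the changes occur at random, according to a polynomial jump kernel. This gives a counterpart of Markov jump linear systems \cite{Costa:13} with a continuum of modes. He derived LMI conditions for mean-square stability, $L_2$-performance and state-feedback design under a given kernel. Delays were added in \cite{Zakwan:21}, and a discrete-time theory can be found in \cite{Xiao:24}. The examples of \cite{Briat:18} tabulate a certified decay rate against the value $\lambda_0$ of a constant kernel and the length $\bar\rho$ of the parameter interval, and they are interpreted there as showing that both quantities favor stability.

The objective of this paper is to find out which such tables can occur at all. More generally, given finitely many kernels, we ask which decay rates a single system can have under them. This is also a robustness question. Jump rates are seldom known exactly, and one would like to know what certificates computed for some kernels imply for another one.

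It is known that the dependence on the jump rates need not be monotone. For almost sure stability and finitely many modes, random switching can destabilize planar Hurwitz systems \cite{Benaim:14}. Lawley, Mattingly and Reed \cite{Lawley:14} built block-diagonal systems that gain and lose stability arbitrarily many times as the switching rate grows; see \cite{Lagasquie:16} for a planar construction and \cite{Cappelletti:25} for reaction networks. The supremum of the Lyapunov exponent over all switching laws is studied in \cite{Chitour:21}. On the side of constraints, H\"older's inequality yields convexity properties of growth rates, as in Kingman's theorem \cite{Kingman:61} and in the robust bounds of \cite{Atar:15}. These works provide examples or inequalities. To the best of our knowledge, no list of constraints has been shown to be complete, and the corresponding question for optimal closed-loop rates has not been asked.

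The contributions are the following. All of them concern finitely many positive polynomial kernels, and the systems we construct have no a priori bound on their dimension. Firstly, for kernels on a common parameter set, we write down the H\"older inequalities and prove that each of their strict solutions is attained exactly by an affine system (Theorem \ref{th:open}). For distinct kernels, this identifies the closure of the set of attainable rates. It also shows that every pattern of stability and instability, and every list of positive $L_2$-gains, occurs. Secondly, we solve the same problem for the best rates achievable by state-feedback in polynomial systems (Theorem \ref{th:closed}). Here only the comparisons between two kernels remain. Thirdly, for the two-way tables of \cite{Briat:18}, we obtain a necessary and sufficient condition in open loop (Theorem \ref{th:table}) and a characterization up to the boundary in closed loop (Theorem \ref{th:tablefb}). The main tool is the construction of a system whose growth exponent, as a function of the kernel, approximates the log-likelihood of a prescribed periodic parameter trajectory.

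\medskip
\noindent\textbf{Outline.} Section \ref{sec:prel} collects definitions and basic facts, and Section \ref{sec:tuned} contains the main construction. It is applied to decay rates and $L_2$-gains in Section \ref{sec:open}, to state-feedback in Section \ref{sec:closed} and to constant kernels in Section \ref{sec:table}. Examples follow in Section \ref{sec:ex}.

\medskip
\noindent\textbf{Notations.} We write $\mathbb S^n$ for the symmetric matrices of size $n$, $\preceq$ and $\prec$ for the semidefinite order, and $\He[M]=M+M^T$. The spectral radius is $r(\cdot)$, and $\ab(M)$ is the largest real part of an eigenvalue of $M$. The coordinate vectors are $e_v$, and $|\cdot|$ is the Euclidean norm.

\section{Preliminaries}\label{sec:prel}

A \emph{parameter set} is a nonempty compact set $\cP\subset\R^N$ equal to the closure of its interior. A \emph{kernel} on $\cP$ is a polynomial $\lambda(\rho,\theta)$ that is positive on $\cP\times\cP$, and its intensity is $\bar\lambda(\rho)=\int_\cP\lambda(\rho,\theta)d\theta$. As in \cite{Briat:18}, the parameter $\rho(t)$ is the piecewise constant Markov process that jumps from $\rho$ into $d\theta$ at rate $\lambda(\rho,\theta)d\theta$, and
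\begin{equation}\label{eq:syst}
\dot x(t)=A(\rho(t))x(t)+B(\rho(t))u(t).
\end{equation}
The system is called polynomial or affine when its matrices are such functions of $\rho$. Bounded measurable matrices will appear in intermediate steps.

\begin{define}
The growth exponent of \eqref{eq:syst} with $u\equiv0$ is
\[
\sigma_A(\lambda)=\lim_{t\to\infty}\frac1t\log\sup_{\rho(0)\in\cP,\ |x(0)|=1}\E|x(t)|^2,
\]
and its exact decay rate is $\alpha=-\sigma_A(\lambda)/2$. For continuous $A$ and $B$, the optimal closed-loop exponent is $\fb_{A,B}(\lambda)=\inf_K\sigma_{A+BK}(\lambda)\in[-\infty,\infty)$, where $K$ ranges over the continuous gains on $\cP$.
\end{define}
The limit exists by submultiplicativity. Mean-square exponential stability means $\sigma_A(\lambda)<0$, and $\alpha$ is then the supremum of the rates in the sense of \cite{Briat:18}. We allow $\alpha\le0$.

On the bounded measurable functions $P:\cP\to\mathbb S^n$, with the supremum norm, consider the bounded operator
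\[
(\cL P)(\rho)=\He[P(\rho)A(\rho)]+\int_\cP\lambda(\rho,\theta)[P(\theta)-P(\rho)]d\theta.
\]
For $s>\sigma^0:=\sup_\rho[2\ab(A(\rho))-\bar\lambda(\rho)]$, define also
\[
R_s(\rho)[X]=\int_0^\infty e^{-(s+\bar\lambda(\rho))t}e^{A(\rho)^Tt}Xe^{A(\rho)t}dt,\qquad
(T_sP)(\rho)=R_s(\rho)\Big[\int_\cP\lambda(\rho,\theta)P(\theta)d\theta\Big].
\]
The first integral converges uniformly in $\rho$, because the exponentials of a compact set of Hurwitz matrices decay uniformly. The next result is standard for finitely many modes \cite{Costa:13}, and the implication (c)$\Rightarrow$(a) is essentially the stability theorem of \cite{Briat:18}.

\begin{lemma}\label{lem:test}
For bounded measurable $A$ and $s\in\R$, the following statements are equivalent.
\begin{enumerate}[(a)]
\item $\sigma_A(\lambda)<s$.
\item $s>\sigma^0$ and $r(T_s)<1$.
\item There are $\eps>0$ and a bounded measurable $P\succeq\eps I$ such that $\cL P\preceq sP-\eps I$.
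\end{enumerate}
If $A$ is continuous, then $P$ can be chosen continuous.
\end{lemma}
\begin{proof}
By Dynkin's formula, $\E[x(t)^TP(\rho(t))x(t)]=x(0)^T(e^{t\cL}P)(\rho(0))x(0)$. Hence $e^{t\cL}$ preserves $\preceq$. If (c) holds, then $e^{t\cL}P\preceq e^{s't}P$ for some $s'<s$, which gives (a). If (a) holds, then $P=\int_0^\infty e^{-st}e^{t\cL}I\,dt$ solves $(s-\cL)P=I$, satisfies (c), and is continuous when $A$ is.

Restricting the expectation to the event that no jump occurs shows that $\sigma_A(\lambda)\ge\sigma^0$. For $s>\sigma^0$, the equation $(s-\cL)P=Y$ is equivalent to $P=T_sP+R_s[Y]$, and $R_s[I]$ is uniformly positive definite. Thus (c) gives $T_sP\preceq\vartheta P$ for some $\vartheta<1$, whence (b). Conversely, under (b), the function $P=\sum_{k\ge0}T_s^kR_s[I]$ satisfies (c).
\end{proof}

Since the kernel is a polynomial, it is a finite sum $\sum_a\phi_a(\rho)\psi_a(\theta)$. Therefore $T_s$ has finite rank, and its spectral radius is that of the finite block matrix
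\begin{equation}\label{eq:M}
M_s=\Big[\int_\cP\psi_a(\rho)\phi_b(\rho)R_s(\rho)d\rho\Big]_{a,b}.
\end{equation}
For kernels of rank one, this type of reduction is classical \cite{Brissaud:74}. It holds for any bounded measurable family of linear maps in place of $R_s(\rho)$, and it allows us to pass to the limit in $r(T_s)$ whenever the integrals in \eqref{eq:M} converge.

\begin{lemma}\label{lem:max}
Adding $cI/2$ to $A$ adds $c$ to $\sigma_A$ and to $\fb_{A,B}$. For a block-diagonal system with separate inputs for the blocks, each of these exponents is the maximum of the corresponding exponents of the blocks.
\end{lemma}
\begin{proof}
The only point that is not immediate is that a gain coupling the blocks cannot do better than block-diagonal gains. Let $H$ and $H'$ extract the state and the input of a block $(A_1,B_1)$, so that $HA=A_1H$ and $HB=B_1H'$. Let $P$ be a continuous solution of Lemma \ref{lem:test}(c) for $A+BK$, and set $P_1=(HP^{-1}H^T)^{-1}$ and $V=P^{-1}H^TP_1$. Then $HV=I$ and $V^TP=P_1H$. Moreover $P\succeq H^TP_1H$, so $V(\rho)^TP(\theta)V(\rho)\succeq P_1(\theta)$. A congruence by $V(\rho)$ now shows that $P_1$ satisfies (c), with the same $s$, for $A_1+B_1H'KV$.
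\end{proof}

\begin{define}
A cycle is a finite list $\omega=((\rho_1,\tau_1),\ldots,(\rho_m,\tau_m))$ of points $\rho_l\in\cP$ and durations $\tau_l>0$. Its period is $|\omega|=\sum_l\tau_l$, and its log-likelihood rate is
\[
\ell_\omega(\lambda)=\frac1{|\omega|}\sum_{l=1}^m\big[\log\lambda(\rho_l,\rho_{l+1})-\tau_l\bar\lambda(\rho_l)\big],\qquad\rho_{m+1}=\rho_1.
\]
\end{define}
This quantity is continuous in the points, and it does not change when the list is repeated several times.

\section{Systems tuned to a periodic parameter trajectory}\label{sec:tuned}

In this section we fix kernels $\lambda_1,\ldots,\lambda_J$ on parameter sets $\cP_1,\ldots,\cP_J\subset\R^N$. We also fix a nonempty bounded open set $\cU$ that, for each $i$, is either contained in $\cP_i$ or disjoint from it. In the first case we say that $\lambda_i$ \emph{visits} $\cU$. Our aim is to build a system with $\sigma_A\approx\ell_\omega$ for a given cycle $\omega$ in $\cU$.

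Let $\cQ$ be a compact box containing all these sets, and let $\cS\subset\R$ be a finite set of test values. We call a bounded measurable $A$ on $\cQ$ \emph{damped} if $2\sup_\cQ\ab(A(\rho))<\min\cS$. For a damped system and $s\in\cS$, Lemma \ref{lem:test} says that $\sigma_A(\lambda_i)<s$ if and only if $r(T_s)<1$. All the limits below concern the finitely many pairs $(\lambda_i,s)$ with $s\in\cS$.

\subsection{Relays}

A \emph{relay of order $L\ge1$} consists of a map $v\mapsto v^+$ of $\{1,\ldots,n\}$ into itself with exactly one periodic orbit, together with the following data for each index $v$:
\begin{itemize}
\item a point $\rho_v\in\cU$, these points being distinct;
\item a duration $\tau_v>0$ and a weight $\kappa_v>0$;
\item a \emph{route}, that is, distinct indices $v_0,\ldots,v_L$ with $v_0=v$ and $v_L=v^+$.
\end{itemize}
Let $Z_v=\sum_{l=1}^Le_{v_l}e_{v_{l-1}}^T$, so that $Z_v^L=e_{v^+}e_v^T$ and $Z_v^{L+1}=0$. Let $\cC_v$ be the closed cube of volume $\delta$ centered at $\rho_v$. For small $\delta$, these cubes are disjoint and lie in $\cU$. Define $\beta_v,g_v>0$ and $A_v$ by
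\[
2\beta_v=\frac{2L+1}{\tau_v},\qquad \delta\binom{2L}{L}g_v^{2L}=\kappa_v(2\beta_v)^{2L+1},\qquad A_v=-\beta_vI+g_vZ_v.
\]
The system $A^\delta$ equals $A_v$ on $\cC_v$ and $-\delta^{-1}I$ elsewhere. Informally, a stay in $\cC_v$ sends coordinate $v$ to coordinate $v^+$ through a chain of first-order lags, which is Erlang's classical approximation of a delay. The gain $g_v$ compensates for the small probability of hitting the cube, but only for a signal that travels the whole route.

A continuous version of this system is
\[
A^{\delta,\eta}=-\delta^{-1}I+\sum_v\chi_v\,(A_v+\delta^{-1}I),\qquad\chi_v(\rho)=\max\{0,1-\mathrm{dist}(\rho,\cC_v)/\eta\}.
\]
For a kernel $\lambda$ that visits $\cU$, put
\begin{equation}\label{eq:G}
c_v=\kappa_v\Big(1+\frac{\tau_v(s+\bar\lambda(\rho_v))}{2L+1}\Big)^{-2L-1},\qquad
G=\prod_{v\text{ periodic}}c_v\lambda(\rho_v,\rho_{v^+}).
\end{equation}
For the other kernels, put $G=0$. We call $G$ the \emph{loop gain}.

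\begin{lemma}\label{lem:relay}
Assume that $-2\beta_v<\min\cS$ for all $v$, and let $m$ be the length of the periodic orbit.
\begin{enumerate}[(a)]
\item For small $\delta$ the system $A^\delta$ is damped, and $r(T_s)\to G^{1/m}$ as $\delta\to0$. If the kernel visits $\cU$, then, for every continuous scalar function $\varphi$ and every $X\in\mathbb S^n$,
\begin{equation}\label{eq:lim}
\int_{\cC_v}\varphi(\rho)R_s(\rho)[X]d\rho\ \to\ \varphi(\rho_v)\,c_v\,X_{v^+v^+}\,e_ve_v^T.
\end{equation}
\item Fix a small $\delta$, and let $\tilde A^\eta$ be continuous with $\sup_\cQ\|\tilde A^\eta-A^{\delta,\eta}\|\to0$ as $\eta\to0$. Then $\tilde A^\eta$ is damped for small $\eta$, and its value of $r(T_s)$ tends to that of $A^\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The only eigenvalue of $A_v$ is $-\beta_v$, so $A^\delta$ is damped for small $\delta$. Outside the cubes, $R_s(\rho)[X]=X/(s+\bar\lambda(\rho)+2/\delta)$ tends uniformly to zero. On $\cC_v$,
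\[
R_s(\rho)[X]=\sum_{a,b=0}^L\binom{a+b}{a}\frac{g_v^{a+b}}{(s+\bar\lambda(\rho)+2\beta_v)^{a+b+1}}(Z_v^a)^TXZ_v^b.
\]
We have $\delta g_v^{a+b}\to0$ unless $a=b=L$, and the remaining term gives \eqref{eq:lim}. If the kernel does not visit $\cU$, then $M_s\to0$. Otherwise $M_s\to FF'$, where
\[
F'(X_b)_b=\Big(c_v\sum_b\phi_b(\rho_v)(X_b)_{v^+v^+}\Big)_v\in\R^n,\qquad
Fq=\Big(\sum_v\psi_a(\rho_v)q_ve_ve_v^T\Big)_a.
\]
Since $(F'Fq)_v=c_v\lambda(\rho_v,\rho_{v^+})q_{v^+}$, we get $r(FF')=r(F'F)=G^{1/m}$.

(b) For small $\eta$, the supports of the $\chi_v$ are disjoint. Each value of $A^{\delta,\eta}$ is then a convex combination of $-\delta^{-1}I$ and a single $A_v$, so its only eigenvalue lies between $-\delta^{-1}$ and $-\beta_v$. It follows that, for small $\eta$, all the values of $\tilde A^\eta$ lie in a fixed compact set on which $2\ab<\min\cS$. Moreover $\tilde A^\eta\to A^\delta$ pointwise. Dominated convergence in \eqref{eq:M} concludes the proof.
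\end{proof}

\subsection{Affine realizations}

Polynomial dependence can be reduced to affine dependence by computing the monomials with fast filters. The argument is a singular perturbation of the usual kind \cite{Kokotovic:86}.

\begin{lemma}\label{lem:affine}
For every damped polynomial system, there are damped affine systems whose values of $r(T_s)$ are arbitrarily close to its own, simultaneously for all the pairs $(\lambda_i,s)$.
\end{lemma}
\begin{proof}
Write $A(\rho)=\sum_{|\gamma|\le d}A_\gamma\rho^\gamma$ in multi-index notation. For each $\gamma\ne0$, choose $\gamma'$ by lowering one positive entry of $\gamma$ by one. The system
\[
\dot y_0=\sum_{|\gamma|\le d}A_\gamma y_\gamma,\qquad \eta\dot y_\gamma=-y_\gamma+\rho^{\gamma-\gamma'}y_{\gamma'},\quad0<|\gamma|\le d,
\]
is affine. Let $Hy=y_0$ and $V(\rho)x=(\rho^\gamma x)_\gamma$, so that $HV(\rho)=I$.

Freeze $\rho\in\cQ$, and let $\xi$ have the components $y_\gamma-\rho^\gamma y_0$, $\gamma\neq0$. Then
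\[
\dot y_0=A(\rho)y_0+O(|\xi|),\qquad\dot\xi=\eta^{-1}D(\rho)\xi+O(|y_0|+|\xi|),
\]
where $D(\rho)+I$ is nilpotent. Choose $s_0$ with $2\sup_\cQ\ab(A)<s_0<\min\cS$, and put $\|f\|^2=\int_0^{t_1}e^{-s_0t}|f(t)|^2dt$. For small $\eta$, variation of constants and Young's convolution inequality give
\[
\|\xi\|\le C\sqrt\eta\,|y(0)|+C\eta(\|y_0\|+\|\xi\|),\qquad\|y_0-e^{A(\rho)t}y_0(0)\|\le C\|\xi\|,
\]
with $C$ independent of $\rho$, $\eta$ and $t_1$. We absorb the terms of order $\eta$ and let $t_1\to\infty$, which yields
\[
\|y-V(\rho)e^{A(\rho)t}Hy(0)\|\le C'\sqrt\eta\,|y(0)|.
\]
Hence the affine system is damped, and its maps $R_s(\rho)$ converge uniformly to
\[
X\mapsto H^TR_s(\rho)[V(\rho)^TXV(\rho)]H,
\]
where $R_s$ now refers to $A$. The range of the corresponding limit of $T_s$ consists of functions of the form $H^TP(\cdot)H$. Since $HV(\rho)=I$, this limit maps $H^TPH$ to $H^T(T_sP)H$. It therefore has the same spectral radius as the operator $T_s$ of $A$, and \eqref{eq:M} gives the result.
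\end{proof}

\begin{proposition}\label{prop:tuned}
Let $\omega$ be a cycle with points in $\cU$, and let $\eps>0$. There is an affine $A$ such that $|\sigma_A(\lambda_i)-\ell_\omega(\lambda_i)|\le\eps$ if $\lambda_i$ visits $\cU$, and $\sigma_A(\lambda_i)<-1/\eps$ otherwise.
\end{proposition}
\begin{proof}
Let $\cS$ consist of $-1/\eps$ and of the numbers $\ell_\omega(\lambda_i)\pm\eps$ for the visiting kernels. By repeating $\omega$ twice and moving its points slightly, we obtain a cycle $\omega'$ with $m\ge2$ distinct points whose log-likelihood rates are within $\eps/2$ of those of $\omega$.

Take $n=m+L$ and all weights equal to one. Give the indices $1,\ldots,m$ the points and durations of $\omega'$, and let $v\mapsto v^+$ permute them cyclically. Give the other indices new points, duration one and successor $1$. Choose the routes arbitrarily. By \eqref{eq:G}, for a visiting kernel,
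\[
G\to\exp\big(|\omega'|(\ell_{\omega'}(\lambda_i)-s)\big)\qquad\text{as }L\to\infty.
\]
We can thus fix $L$ so that Lemma \ref{lem:relay} applies, with $G<1$ at $s=\ell_\omega(\lambda_i)+\eps$ and $G>1$ at $s=\ell_\omega(\lambda_i)-\eps$. For the other kernels, $G=0$. By Lemma \ref{lem:relay}, the Weierstrass theorem and Lemma \ref{lem:affine}, some damped affine system has $r(T_s)$ on the same side of $1$ as $G$ in each of these cases. Lemma \ref{lem:test} gives the stated bounds.
\end{proof}

\section{Attainable decay rates and $L_2$-gains}\label{sec:open}

\subsection{Decay rates}

Let $\lambda_1,\ldots,\lambda_J$, $J\ge2$, be kernels on the same set $\cP$, and let $\Sigma_i$ be the set of probability vectors $p\in\R^J$ with $p_i=0$. Define
\[
\Delta_i(p)=\sup_\omega\Big[\ell_\omega(\lambda_i)-\sum_jp_j\ell_\omega(\lambda_j)\Big].
\]
The durations can be eliminated from this expression. Suppose that
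\begin{equation}\label{eq:dom}
\prod_{l=1}^m\lambda_i(\rho_l,\rho_{l+1})\le\prod_{l=1}^m\prod_j\lambda_j(\rho_l,\rho_{l+1})^{p_j}\quad\text{for all }m\text{ and all }\rho_1,\ldots,\rho_m,\rho_{m+1}=\rho_1.
\end{equation}
Then
\[
\Delta_i(p)=\max_{\rho\in\cP}\Big[\sum_jp_j\bar\lambda_j(\rho)-\bar\lambda_i(\rho)\Big],
\]
the supremum being approached by one-point cycles of long duration. If \eqref{eq:dom} fails, short durations give $\Delta_i(p)=+\infty$.

\begin{theorem}\label{th:open}
For $s\in\R^J$, consider the inequalities
\begin{equation}\label{eq:law}
s_i\le\sum_jp_js_j+\Delta_i(p),\qquad i=1,\ldots,J,\quad p\in\Sigma_i.
\end{equation}
\begin{enumerate}[(a)]
\item For every bounded measurable $A$, the vector $s_i=\sigma_A(\lambda_i)$ satisfies \eqref{eq:law}.
\item If $s$ satisfies all the inequalities \eqref{eq:law} strictly, then there is an affine $A$ with $\sigma_A(\lambda_i)=s_i$ for all $i$.
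\item If the kernels are distinct, then all the $\Delta_i(p)$ are bounded below by a constant $h>0$, and \eqref{eq:law} describes the closure of the set of vectors attained by affine systems.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Assume that $\Delta_i(p)$ is finite. Consider a parameter path on $[0,t]$ that takes the successive values $\rho_1=\rho(0),\rho_2,\ldots,\rho_m$ for durations $\tau_1,\ldots,\tau_m$, and regard it as a cycle $\omega$ of period $t$. With respect to Lebesgue measure on the jump times and the new values, its density under $\lambda_j$ is
\[
f_j=\prod_{l<m}\lambda_j(\rho_l,\rho_{l+1})\prod_{l\le m}e^{-\tau_l\bar\lambda_j(\rho_l)}=\frac{e^{t\ell_\omega(\lambda_j)}}{\lambda_j(\rho_m,\rho_1)}.
\]
The kernels are bounded above and away from zero, so
\begin{equation}\label{eq:dens}
f_i\le Ce^{t\Delta_i(p)}\prod_jf_j^{p_j}
\end{equation}
with $C$ independent of the path and of $t$. Multiplying by $|x(t)|^2$ and applying H\"older's inequality gives $\E_i|x(t)|^2\le Ce^{t\Delta_i(p)}\prod_j(\E_j|x(t)|^2)^{p_j}$, where $\E_j$ is the expectation under $\lambda_j$. This implies \eqref{eq:law}.

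(b) The closure $\mathcal K$ of the set of vectors $(\ell_\omega(\lambda_j))_j$ is convex. Indeed, one can concatenate many repetitions of two cycles in any limiting proportion of time, and the two junctions change the sum defining $\ell$ by a bounded amount.

Fix $i$. Suppose that the convex set
\[
\{(\ell_i-\ell_j-s_i+s_j)_{j\ne i}:\ \ell\in\mathcal K\}
\]
misses the open positive orthant. A separating hyperplane then provides $p\in\Sigma_i$ with $\Delta_i(p)+\sum_jp_js_j\le s_i$, contrary to the assumption. Hence some cycle $\omega$ satisfies
\[
\ell_\omega(\lambda_j)-\ell_\omega(\lambda_i)<s_j-s_i\qquad\text{for all }j\ne i.
\]
By continuity, its points can be taken in the interior $\cU$ of $\cP$. We apply Proposition \ref{prop:tuned} with a small $\eps$ and add a multiple of the identity. This yields an affine system $A^{(i)}$ with
\begin{equation}\label{eq:block}
\sigma_{A^{(i)}}(\lambda_i)=s_i,\qquad\sigma_{A^{(i)}}(\lambda_j)<s_j\quad(j\ne i).
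\end{equation}
As in \cite{Lawley:14}, we assemble the blocks diagonally. By Lemma \ref{lem:max}, $A=\diag(A^{(1)},\ldots,A^{(J)})$ has the required exponents.

(c) Under $\lambda_i$, the parameter has a positive stationary density $\pi_i$ by Doeblin's theorem. Starting from this density, the compensation formula for sums over the jumps gives $\E_i\log(f_i/f_j)=th_{ij}$, where
\[
h_{ij}=\int_\cP\int_\cP\pi_i(\rho)\Big[\lambda_i\log\frac{\lambda_i}{\lambda_j}-\lambda_i+\lambda_j\Big](\rho,\theta)\,d\theta\,d\rho.
\]
The bracket is nonnegative and vanishes only where $\lambda_i=\lambda_j$, so $h:=\min_{i\ne j}h_{ij}>0$. Taking logarithms and expectations in \eqref{eq:dens}, and letting $t\to\infty$, we get $\Delta_i(p)\ge h$. Consequently, if $s$ satisfies \eqref{eq:law}, then $\vartheta s$ satisfies it strictly for all $\vartheta\in(0,1)$. The claim follows from (a) and (b).
\end{proof}

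For distinct kernels, every $s$ with $\max_i|s_i|<h/2$ is therefore attained. In particular, however the kernels are split into two groups, some affine system is mean-square exponentially stable under the first group and has a positive growth exponent under the second. No ordering of kernels by their stabilizing effect can thus hold for all systems.

The construction of \eqref{eq:block} uses only the inequalities with index $i$. For any real $s_2,\ldots,s_J$, we therefore have
\[
\sup\{\sigma_A(\lambda_1):\ A\text{ affine},\ \sigma_A(\lambda_j)\le s_j\text{ for }j\ge2\}=\inf_{p\in\Sigma_1}\Big[\sum_{j\ge2}p_js_j+\Delta_1(p)\Big].
\]
This is the best guarantee for $\lambda_1$ that can be deduced from rates certified for the other kernels when nothing else is known about the system.

\subsection{$L_2$-gains}

Consider now $\dot x=A(\rho)x+w$, $z=Cx$, $x(0)=0$. Its $L_2$-gain is the supremum of $\|z\|_{L_2}/\|w\|_{L_2}$, where $\|w\|_{L_2}^2=\int_0^\infty\E|w(t)|^2dt$. We take the supremum over $\rho(0)$ and over the nonzero disturbances of finite norm that are adapted to the parameter process.

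\begin{corollary}\label{cor:L2}
Let $\lambda_1,\ldots,\lambda_J$ be distinct kernels on $\cP$, and let $\gamma_1,\ldots,\gamma_J>0$. There are an affine $A$ and a constant $C$ such that, under each $\lambda_i$, the system is mean-square exponentially stable and has $L_2$-gain exactly $\gamma_i$.
\end{corollary}
\begin{proof}
Take $A^{(i)}$ as in \eqref{eq:block} with $s=0$. For $\eta>0$, let $\gamma_{ij}(\eta)$ be the gain under $\lambda_j$ of the system with state matrix $A^{(i)}-\eta I$ and output $z=x$. If the free motions of a system satisfy $\E|x(t)|^2\le be^{-2at}|x(0)|^2$ with $a>0$, then the Markov property and Minkowski's inequality bound its forced response by
\[
(\E|x(t)|^2)^{1/2}\le\sqrt b\int_0^te^{-a(t-t')}(\E|w(t')|^2)^{1/2}dt'.
\]
Its gain is then at most $\sqrt b/a$. Hence all the $\gamma_{ij}(\eta)$ are finite, and those with $j\ne i$ stay bounded as $\eta\to0$.

Let $\cL$ be the operator associated with $A^{(i)}$ and $\lambda_i$, and put $P_\eta=\int_0^\infty e^{-2\eta t}e^{t\cL}I\,dt$. Since $\cL P_\eta=2\eta P_\eta-I$ and $\sigma_{A^{(i)}}(\lambda_i)=0$, Lemma \ref{lem:test} forces $\|P_\eta\|\ge1/(2\eta)$. Let $\xi$ be a free motion of $A^{(i)}$ with $|\xi(0)|=1$. The input $w(t)=e^{-\eta t}\xi(t)\mathbf 1_{[0,1]}(t)$ has bounded norm and produces $x(t)=\min(t,1)e^{-\eta t}\xi(t)$. Thus
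\[
\|x\|_{L_2}^2\ge\xi(0)^TP_\eta(\rho(0))\xi(0)-O(1),
\]
and so $\gamma_{ii}(\eta)\to\infty$.

For small $\eta$, multiplying the output by $\gamma_i/\gamma_{ii}(\eta)$ gives a block whose gain is $\gamma_i$ under $\lambda_i$ and is less than $\gamma_j$ under each other $\lambda_j$. The gain of a block-diagonal system is the largest gain of its blocks, which proves the result.
\end{proof}

\section{Attainable rates under state-feedback}\label{sec:closed}

Block-diagonal systems realize maxima of exponents. We show here that a controller can realize minima, by choosing the loop of a relay into which the state is sent. The difficulty lies in the lower bound. A nonzero polynomial $B(\rho)$ cannot vanish on an open set, and the size of the gain is not restricted, so the controller could exploit arbitrarily small approximation errors. We exclude this with a strict dissipation inequality whose solution annihilates $B$, as in singular linear-quadratic control \cite{Willems:71}.

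\begin{proposition}\label{prop:min}
In the setting of Section \ref{sec:tuned}, let $\omega_1,\ldots,\omega_k$ be cycles with points in $\cU$, let $d_1,\ldots,d_k\in\R$, and put $\Phi(\lambda)=\min_j[d_j+\ell_{\omega_j}(\lambda)]$. For every $\eps>0$, there are polynomial $A$ and $B$ such that $|\fb_{A,B}(\lambda_i)-\Phi(\lambda_i)|\le\eps$ if $\lambda_i$ visits $\cU$, and $\fb_{A,B}(\lambda_i)<-1/\eps$ otherwise.
\end{proposition}
\begin{proof}
By listing a cycle twice if necessary, we may assume that $k\ge2$. Let $\cS$ consist of $-1/\eps$ and of the numbers $\Phi(\lambda_i)\pm\eps$ for the visiting kernels.

\emph{Step 1: the relays.} Replace each $\omega_j$ by a large number of repetitions of itself. Then move the points so that they are all distinct, changing the log-likelihood rates by less than $\eps/2$. Create an index $o$ with a new point and $\tau_o=\kappa_o=1$. For each entry of each $\omega_j$, create an index with that point, that duration $\tau$ and the weight $e^{d_j\tau}$. Its successor is the next entry of $\omega_j$, or $o$ for the last entry. Let $y_j$ be the index of the first entry of $\omega_j$. Add indices with successor $o$, new points and $\tau=\kappa=1$ until $n\ge L+k$.

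Setting $o^+=y_j$ defines a relay, whose loop gain we denote by $G_j$. We use the same routes in these $k$ relays, except for the last index of the route of $o$. The other indices of that route are chosen outside $\{y_1,\ldots,y_k\}$. For a visiting kernel,
\[
\lim_{L\to\infty}\log G_j=|\omega_j|\big(d_j+\ell_{\omega_j}(\lambda_i)-s\big)+O(1),
\]
where the last term comes from the passage through $o$ and is bounded independently of the number of repetitions. We can therefore fix the repetitions, and then $L$, so that Lemma \ref{lem:relay} applies and
\begin{equation}\label{eq:Gj}
\min_jG_j<1\ \text{ at }s=\Phi(\lambda_i)+\eps,\qquad\sum_jG_j^{-1}<1\ \text{ at }s=\Phi(\lambda_i)-\eps.
\end{equation}
From now on, $Z_v$, $A_v$, $A^\delta$ and $A^{\delta,\eta}$ refer to the relay with $o^+=y_1$.

\emph{Step 2: the plant and the upper bound.} Let $B_o$ have the columns $e_{y_j}-e_{y_1}$, $j=2,\ldots,k$, and let $h_o=\sum_je_{y_j}$. For $v\ne o$, let $B_v$ consist of $k-1$ distinct coordinate vectors whose indices are not on the route of $v$, and let $h_v=e_{v^+}$. Each $B_v$ has full column rank, and
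\begin{equation}\label{eq:kill}
Z_vB_v=0,\qquad h_v^TB_v=0.
\end{equation}
Let $B^\delta$ be continuous on $\cQ$ and equal to $B_v$ on a neighborhood of $\cC_v$. We take for $A$ and $B$ polynomials within $\eta$ of $A^{\delta,\eta}$ and $B^\delta$ on $\cQ$. Here $\delta$ is chosen small first, and $\eta$ afterwards.

Changing $o^+$ from $y_1$ to $y_j$ adds to $A_o$ a matrix of the form $B_oK_j$. For small $\eta$, the continuous version of the $j$th relay is therefore $A^{\delta,\eta}+B^\delta\chi_oK_j$. We apply Lemma \ref{lem:relay} to $A+B\chi_oK_j$. Together with \eqref{eq:Gj}, it gives $\fb_{A,B}(\lambda_i)<\Phi(\lambda_i)+\eps$ for the visiting kernels and $\fb_{A,B}(\lambda_i)<-1/\eps$ for the others.

\emph{Step 3: the lower bound.} Fix a visiting kernel $\lambda$, with parameter set $\cP$, and let $s=\Phi(\lambda)-\eps$. For $\vartheta\in(0,1)$, define positive numbers recursively by $q_o=1$ and
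\[
q_v=\vartheta c_v\lambda(\rho_v,\rho_{v^+})q_{v^+}\qquad(v\ne o).
\]
Put $X(\rho)=\diag_v(\lambda(\rho,\rho_v)q_v)\succ0$ and $Y_v=(q_v/c_v)h_vh_v^T$. The number $(q_v/c_v)h_v^TX(\rho_v)^{-1}h_v$ equals $\vartheta$ for $v\ne o$. For $v=o$, it tends to $\sum_jG_j^{-1}<1$ as $\vartheta\to1$. We can thus fix $\vartheta$ so that
\begin{equation}\label{eq:YX}
Y_v\prec X(\rho_v)\qquad\text{for all }v.
\end{equation}

For the system $A^\delta$, let $P(\rho)=R_s(\rho)[Y_v]$ on $\cC_v$ and $P(\rho)=0$ elsewhere. This function is positive semidefinite and nonzero, and \eqref{eq:kill} gives $P(\rho)B_v=0$ on $\cC_v$. Moreover,
\[
(\cL P-sP)(\rho)=\int_\cP\lambda(\rho,\theta)P(\theta)d\theta-\sum_v\mathbf 1_{\cC_v}(\rho)Y_v.
\]
By \eqref{eq:lim}, the integral tends to $X(\rho)$ uniformly as $\delta\to0$. By \eqref{eq:YX}, the function $\cL P-sP$ is then uniformly positive definite for small $\delta$.

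Fix such a $\delta$. Let $\Pi(\rho)$ be the orthogonal projector onto $\ker B(\rho)^T$, and let $\tilde P=\Pi P\Pi$, so that $\tilde PB=0$ everywhere. Since $B_v$ has full column rank and $PB_v=0$ on $\cC_v$, we have $\tilde P\to P$ uniformly as $\eta\to0$. Also $A\to A^\delta$ uniformly on the cubes, outside which $\tilde P$ vanishes. Hence, for small $\eta$, the inequality $\cL\tilde P\succeq s\tilde P$ holds for the system $A$. Because $\tilde PB=0$, it holds for $A+BK$ as well, whatever the gain $K$. Thus $e^{t\cL}\tilde P\succeq e^{st}\tilde P$ with $\tilde P\succeq0$ bounded and nonzero, which implies $\sigma_{A+BK}(\lambda)\ge s$. As there are finitely many kernels, a single choice of $\delta$ and $\eta$ serves for all of them.
\end{proof}

We return to kernels $\lambda_1,\ldots,\lambda_J$ on a common set $\cP$. For $i\ne j$, we write $\Delta_{ij}=\Delta_i(e_j)=\sup_\omega[\ell_\omega(\lambda_i)-\ell_\omega(\lambda_j)]$.

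\begin{theorem}\label{th:closed}
For $s\in\R^J$, consider the inequalities
\begin{equation}\label{eq:pair}
s_i\le s_j+\Delta_{ij},\qquad i\ne j.
\end{equation}
\begin{enumerate}[(a)]
\item If $s_i=\fb_{A,B}(\lambda_i)$ for all $i$, with $A$ and $B$ continuous, then \eqref{eq:pair} holds.
\item If $s$ satisfies \eqref{eq:pair} strictly, then there are polynomial $A$ and $B$ with $\fb_{A,B}(\lambda_i)=s_i$ for all $i$.
\item If the kernels are distinct, then \eqref{eq:pair} describes the closure of the set of vectors of $\R^J$ attained in this way.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Theorem \ref{th:open}(a) to $A+BK$ with $p=e_j$ and take the infimum over $K$.

For (b), fix $i$. For each $j\ne i$, choose a cycle $\omega_j$ in the interior of $\cP$ such that $\ell_{\omega_j}(\lambda_i)-\ell_{\omega_j}(\lambda_j)>s_i-s_j$. The function
\[
\Phi(\lambda)=\min_{j\ne i}\big[s_i-\ell_{\omega_j}(\lambda_i)+\ell_{\omega_j}(\lambda)\big]
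\]
equals $s_i$ at $\lambda_i$ and is less than $s_j$ at every other $\lambda_j$. By Proposition \ref{prop:min} and a shift of $A$, some polynomial system has an optimal closed-loop exponent with the same two properties. Lemma \ref{lem:max} applied to these $J$ systems gives (b).

Statement (c) follows from $\Delta_{ij}\ge h>0$, as in Theorem \ref{th:open}.
\end{proof}

For a fixed gain, all the inequalities \eqref{eq:law} apply to the closed loop. The theorem shows what is lost when a different controller is designed for each kernel: the rates so obtained say no more about a new kernel, taken together, than the most informative one says alone.

\section{Constant kernels on an interval}\label{sec:table}

We now consider the setting of the examples of \cite{Briat:18}, namely $\cP=[0,\bar\rho]$ and $\lambda(\rho,\theta)=\lambda_0$. Let $0<\mu_1<\dots<\mu_{k_1}$ be values of $\lambda_0$, and let $0<\bar\rho_1<\dots<\bar\rho_{k_2}$ be values of $\bar\rho$. To a table of real numbers $\alpha_{ij}$ we associate
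\[
\zeta_{ij}=\mu_i\bar\rho_j-2\alpha_{ij}.
\]

\begin{theorem}\label{th:table}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item Some polynomial $A$ has exact decay rate $\alpha_{ij}$ at $(\lambda_0,\bar\rho)=(\mu_i,\bar\rho_j)$ for all $i,j$.
\item Some affine $A(\rho)=A_0+\rho A_1$ has this property.
\item The numbers $\zeta_{ij}$ are strictly increasing in $i$ and in $j$, and, for each $j$, the slopes $(\zeta_{i+1,j}-\zeta_{ij})/\log(\mu_{i+1}/\mu_i)$ are strictly increasing in $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (b)$\Rightarrow$(a) is trivial.

\emph{(c)$\Rightarrow$(b).} Fix $(i,j)$. By (c), there is $\nu>0$ such that
\begin{equation}\label{eq:supp}
\zeta_{ij}+\nu\log(\mu_{i'}/\mu_i)<\zeta_{i'j'}\qquad\text{whenever }j'\ge j\text{ and }(i',j')\ne(i,j).
\end{equation}
Let $\cU=(\bar\rho_{j-1},\bar\rho_j)$, with $\bar\rho_0=0$. The kernels that visit $\cU$ are those with $j'\ge j$. For them, a one-point cycle in $\cU$ of duration $1/\nu$ has $\ell_\omega=\nu\log\lambda_0-\lambda_0\bar\rho$. Apply Proposition \ref{prop:tuned}, and shift the system so that $\sigma_A+\lambda_0\bar\rho$ equals $\zeta_{ij}$ at $(i,j)$. As $\eps\to0$, the value of $\sigma_A+\lambda_0\bar\rho$ at $(i',j')$ tends to the left-hand side of \eqref{eq:supp} if $j'\ge j$, and to $-\infty$ otherwise. For small $\eps$, it is thus below $\zeta_{i'j'}$ at every other entry. We conclude by Lemma \ref{lem:max}, with one block per entry.

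\emph{(a)$\Rightarrow$(c).} Fix $\bar\rho$ and put $\zeta_*=2\max_{[0,\bar\rho]}\ab(A(\rho))$. For $\zeta>\zeta_*$, let
\[
\Psi_\zeta[X]=\int_0^{\bar\rho}\!\int_0^\infty e^{-\zeta t}e^{A(\rho)^Tt}Xe^{A(\rho)t}\,dt\,d\rho,\qquad\varrho(\zeta)=r(\Psi_\zeta).
\]
By the Cauchy--Schwarz inequality, $\|\Psi_\zeta^k[X]\|\le\|X\|\,\|\Psi_\zeta^k[I]\|$ for every square matrix $X$. Hence $\varrho(\zeta)=\lim_k\|\Psi_\zeta^k[I]\|^{1/k}$, whether $\Psi_\zeta$ acts on $\mathbb S^n$ or on $\R^{n\times n}$. The function $\varrho$ is continuous and tends to zero at infinity, and \eqref{eq:M} gives $r(T_s)=\lambda_0\varrho(s+\lambda_0\bar\rho)$. We prove three further properties.

\emph{(i) $\varrho$ is positive and tends to infinity as $\zeta\downarrow\zeta_*$.} Let $\xi_a(\rho)$ be the eigenvalues of $A(\rho)$. Taking the trace of $\Psi_\zeta$ on $\R^{n\times n}$, we obtain
\[
n^2\varrho(\zeta)\ge\int_0^{\bar\rho}\!\int_0^\infty e^{-\zeta t}|\tr e^{A(\rho)t}|^2dt\,d\rho
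=\int_0^{\bar\rho}\sum_{a,b}\mathrm{Re}\,\frac1{\zeta-\xi_a-\overline{\xi_b}}\,d\rho
\ge\int_0^{\bar\rho}\frac{d\rho}{\zeta-2\ab(A(\rho))},
\]
since all the terms of the sum are positive. Let $\rho_*$ attain $\zeta_*$. The mean of the group of eigenvalues issuing from a rightmost eigenvalue of $A(\rho_*)$ is analytic near $\rho_*$. Therefore $2\ab(A(\rho))\ge\zeta_*-C|\rho-\rho_*|$ near $\rho_*$, and the last integral diverges as $\zeta\downarrow\zeta_*$.

\emph{(ii) $\varrho(\zeta)$ increases strictly with $\bar\rho$, as long as it is defined.} Put $f(\rho,t)=\vect(e^{A(\rho)t})$ and
\[
\Gamma_\zeta=\int_0^{\bar\rho}\!\int_0^\infty e^{-\zeta t}ff^T\,dt\,d\rho.
\]
Consider the linear correspondence that sends $\vect(U)\vect(V)^T$ to the map $X\mapsto U^TXV$. It sends $\Gamma_\zeta$ to $\Psi_\zeta$, and it sends positive semidefinite matrices to order-preserving maps. The null space $\mathcal N$ of $\Gamma_\zeta$ consists of the vectors $y$ with $y^Tf\equiv0$. By analyticity, it depends neither on $\zeta$ nor on the interval of integration in $\rho$. Enlarging the interval therefore adds at least $c\,\Gamma_\zeta$ to $\Gamma_\zeta$ for some $c>0$, and so multiplies $\varrho(\zeta)$ by at least $1+c$.

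\emph{(iii) $\log\varrho$ is strictly convex.} Let $\zeta_*<\zeta'<\zeta''$ and $\zeta=(\zeta'+\zeta'')/2$, and consider
\[
\Xi_c=\begin{bmatrix}\Gamma_{\zeta'}&(1+c)\Gamma_\zeta\\(1+c)\Gamma_\zeta&\Gamma_{\zeta''}\end{bmatrix}.
\]
The quadratic form of $\Xi_0$ at $(y_1,y_2)$ is the integral of $(e^{-\zeta't/2}y_1^Tf+e^{-\zeta''t/2}y_2^Tf)^2$, so $\Xi_0\succeq0$. Suppose that $(\zeta''-\zeta')/2$ is not a difference of two eigenvalues of $A(0)$, which excludes finitely many values. For $\rho$ near $0$, the two terms are then exponential polynomials in $t$ with disjoint sets of exponents, and their sum vanishes only if both do. The null space of $\Xi_0$ is thus $\mathcal N\times\mathcal N$, and $\Xi_c\succeq0$ for some $c>0$.

Whenever $\Xi_c\succeq0$, a decomposition into terms of rank one provides matrices $U_l,V_l$ with
\[
\Psi_{\zeta'}[X]=\sum_lU_l^TXU_l,\qquad\Psi_{\zeta''}[X]=\sum_lV_l^TXV_l,\qquad(1+c)\Psi_\zeta[X]=\sum_lU_l^TXV_l.
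\]
Applying the Cauchy--Schwarz inequality to the $k$th iterates at $X=I$, and letting $k\to\infty$, gives $(1+c)^2\varrho(\zeta)^2\le\varrho(\zeta')\varrho(\zeta'')$. The case $c=0$ shows that $\log\varrho$ is convex, and the case $c>0$ shows that it is affine on no interval.

By (i) and (iii), $-\log\varrho$ is a strictly increasing and strictly concave bijection from $(\zeta_*,\infty)$ onto $\R$. By Lemma \ref{lem:test}, $\sigma_A+\lambda_0\bar\rho$ is the solution $\zeta$ of $-\log\varrho(\zeta)=\log\lambda_0$. It is therefore strictly increasing and strictly convex in $\log\lambda_0$. By (ii), it is also strictly increasing in $\bar\rho$.
\end{proof}

\begin{theorem}\label{th:tablefb}
If $\alpha_{ij}=-\fb_{A,B}/2$ at $(\mu_i,\bar\rho_j)$ for all $i,j$, with $A$ and $B$ continuous, then $\zeta_{ij}$ is nondecreasing in $i$ and in $j$. Conversely, every table for which $\zeta_{ij}$ is strictly increasing in $i$ and in $j$ is obtained in this way from polynomial $A$ and $B$.
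\end{theorem}
\begin{proof}
For a fixed gain, define $\zeta_*$ and $\varrho$ as above for $A+BK$. By Lemma \ref{lem:test}, we have $\sigma_{A+BK}+\lambda_0\bar\rho<\zeta$ if and only if $\zeta>\zeta_*$ and $\lambda_0\varrho(\zeta)<1$. These conditions persist when $\lambda_0$ or $\bar\rho$ decreases, which proves the first claim.

For the converse, fix $(i,j)$ and take two one-point cycles in $(\bar\rho_{j-1},\bar\rho_j)$, of durations $1/\nu$ and $\nu$. With suitable constants $d_1,d_2$, the function $\Phi$ of Proposition \ref{prop:min} satisfies
\[
\Phi+\lambda_0\bar\rho=\zeta_{ij}+\min\{\nu\log(\lambda_0/\mu_i),\ \nu^{-1}\log(\lambda_0/\mu_i)\}.
\]
For small $\nu$, this is less than $\zeta_{i'j'}$ at every entry $(i',j')\ne(i,j)$ with $j'\ge j$. We conclude as in the proof of (c)$\Rightarrow$(b) above, with Proposition \ref{prop:min} in place of Proposition \ref{prop:tuned}.
\end{proof}

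\section{Examples}\label{sec:ex}

\subsection{Interpolation between two jump rates}

Let $\bar\rho=1$, and suppose that a polynomial system has exact rates $\alpha_1$ and $\alpha_2$ at $\lambda_0=\mu_1$ and $\lambda_0=\mu_2>\mu_1$. By Theorem \ref{th:table}, its rate $\alpha$ at $\lambda_0=\sqrt{\mu_1\mu_2}$ satisfies
\[
\alpha>\frac{\alpha_1+\alpha_2}{2}-\frac{(\sqrt{\mu_2}-\sqrt{\mu_1})^2}{4},
\]
and this bound cannot be improved.

Take for instance $\lambda_0\in\{1,4,16\}$. The rates $(1,-1,1)$ give $\zeta=(-1,6,14)$, which satisfies condition (c). Some affine system therefore decays at rate $1$ for $\lambda_0=1$ and $\lambda_0=16$, and is unstable for $\lambda_0=4$. The rates $(3,-1,3)$ give $\zeta=(-5,6,10)$, which is increasing but not convex. They are impossible in open loop, where the middle rate would have to exceed $3/4$. By Theorem \ref{th:tablefb}, however, there is a polynomial plant that can be given any decay rate below $3$ for $\lambda_0=1$ and for $\lambda_0=16$, and that no continuous gain $K(\rho)$ stabilizes for $\lambda_0=4$.

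\subsection{The tables of \cite{Briat:18}}

We refer to the arXiv version of January 2018. The first two columns of its Table 2 are not monotone in $\lambda_0$, but they satisfy condition (c). Such a dip can thus occur for exact rates and need not come from conservatism.

In its Table 1, the entries $4.7941$ and $8.0626$, for $\bar\rho=10$ and $\lambda_0=0.1$ and $0.25$, give $\zeta\approx-8.59$ and $\zeta\approx-13.63$. Since $\zeta$ decreases, they cannot both be exact rates of a polynomial system. They are not valid lower bounds for the matrix printed there either. That $2\times2$ matrix has trace $-1$, so the transition matrix has determinant $e^{-t}$ and squared Frobenius norm at least $2e^{-t}$, whence $\alpha\le1/2$. This observation concerns only the numerical values in that table.

\section{Future work}

The systems constructed here are large and stiff, and we have not determined the least dimension that realizes a given table. For general kernels, and in closed loop, it remains to decide which boundary points of \eqref{eq:law} and \eqref{eq:pair} are attained. We also do not know whether affine plants suffice in Theorem \ref{th:closed}, or which lists of optimal closed-loop $L_2$-gains can occur jointly with prescribed decay rates.

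\end{document}
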